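# Inferring Inductive Invariants with Mixed and Broken Fences

Claude

*Autonomous unpublished manuscript*

## Abstract

The fence condition of Feldman, Sagiv, Shoham and Wilcox makes certain classes of invariants efficiently inferable with a SAT oracle. It asks that the invariant's entire boundary be reachable in $k$ steps from one fixed side. We show that weaker conditions suffice, even in the worst case.

Our main theorem lets each boundary edge choose its own side. Suppose a propositional system over $n$ variables has such a *mixed* $k$-fenced invariant, with an $m$-term DNF and a monotone basis of size $t$. Then a zero-error randomized algorithm with a SAT oracle finds an invariant in expected time polynomial in $n,m,t,k$, without being given the basis. The fence may also miss $h$ edges, at a cost polynomial in $h$, if the invariant has both a short DNF and a short CNF, or if it has a short DNF and the fence is a backwards one.

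The algorithm accesses the transition relation only through Hoare triples and never unrolls it, which answers a question of Feldman et al. Finally, black-box lower bounds show that neither the DNF bound nor the basis bound can be dropped from the main theorem.

## 1 Introduction

We study the cost of finding an inductive invariant for a propositional transition system when a SAT solver is available as an oracle. The existence of a short invariant is not enough: black-box algorithms may still need exponentially many queries [FISS20]. Polynomial bounds for rich classes of invariants therefore rest on an assumption that ties the invariant to the system.

Feldman, Sagiv, Shoham and Wilcox [FSSW21] found such an assumption. An invariant $I$ is *backwards $k$-fenced* if every state outside $I$ with a Hamming neighbor in $I$ reaches a bad state within $k$ steps. The *forwards* condition is its dual. Their central theorem [FSSW21, §6] infers an invariant in polynomial time when some backwards $k$-fenced invariant has an $m$-term DNF and a *known* monotone basis of size $t$. Feldman and Shoham [FS22] later handled invariants with both a short DNF and a short CNF, under either one-sided condition.

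These results share three restrictions:

1. The same side must guard the whole boundary.
2. No boundary state may be left unguarded.
3. The algorithms use bounded model checking (BMC), which unrolls the transition relation $k$ times.

Feldman et al. expected that, in their setting, relaxing the fence would require giving up worst-case analysis [FSSW21, §10]. They also asked whether their bounds have analogues in the Hoare-query model, where unrolling is forbidden [FSSW21, §9].

We address all three restrictions with a different algorithm. A *mixed* fence asks only that each boundary edge be guarded from one of its two ends, and a *hole* is an edge exempt from the requirement. The algorithm has three modes. Each finds an invariant whenever the system has an invariant $I$ as in the corresponding row below.

| Mode | Fence on $I$ | Form of $I$ | Expected time with a SAT oracle |
|---|---|---|---|
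| A | mixed, no holes | $m$-term DNF, unknown basis of size $t$ | $\mathrm{poly}(n,m,t,k)$ |
| B | mixed, $h$ holes | $m$-term DNF and $t$-clause CNF | $\mathrm{poly}(n,m,t,k,h)$ |
| C | backwards, $h$ holes | $m$-term DNF | $\mathrm{poly}(n,m,k,h)$ |

Modes A and C each weaken the hypotheses of the theorem of [FSSW21], and mode B weakens those of [FS22]. The generality has a price. The earlier algorithms are deterministic, while ours is randomized, although it never errs. It also makes auxiliary SAT calls that do not involve the system, and its polynomials are much larger.

Our contributions are as follows.

- We define mixed fences and holes (§4). The least $k$ for a mixed fence can be $0$ when both one-sided fences need exponential $k$ (§2).
- We give a Hoare-query algorithm whose frames are the level sets of a vote among random hypotheses (§5).
- We prove polynomial convergence in mode A (Theorem 6.2) and in modes B and C (Theorem 7.2).
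- We prove that mode A needs both of its syntactic assumptions, and that the number of Hoare queries must depend polynomially on $k$ and $h$ (Theorem 8.1).

## 2 Overview

### 2.1 A Boundary Guarded from Both Sides

Let $\varphi(x)$ be any non-constant formula. Consider a system with states $(x,b,y)$, where $x$ never changes, $b$ is a bit, and $y$ is an $r$-bit counter.

```
init  φ(x) ∧ ¬b              bad  ¬φ(x) ∧ b

if  φ(x) ∧ ¬b:   b := 1; y := 0
if  φ(x) ∧  b:   if y < 2^r − 1 then y := y + 1
if ¬φ(x) ∧ ¬b:   if y < 2^r − 1 then y := y + 1 else b := 1
```

Each step executes the one line that applies, if any. Every state of $\varphi$ is reachable and every other state reaches a bad state, so $\varphi$ is the only inductive invariant.

A boundary edge joins $(x^+,b,y)$ to $(x^-,b,y)$, where $x^+\models\varphi$ and $x^-\not\models\varphi$. The state $(x^-,0,y)$ needs $2^r-y$ steps to reach a bad state. The state $(x^+,1,y)$ is first reached after $y+1$ steps. So for $k<2^r$, each one-sided fence fails on at least $2^r-k$ edges.

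Yet every boundary edge has an endpoint whose status is obvious. If $b=0$ the inner endpoint is initial, and if $b=1$ the outer endpoint is bad. The invariant is mixed $0$-fenced.

### 2.2 From Walking to Voting

Under a backwards fence, one can walk from a state of $I$ by flipping bits and detect the first step that leaves $I$. Under a mixed fence, the walk can leave $I$ without meeting a backwards reachable state. What remains is an *equality*: two neighbors that are neither forwards nor backwards $k$-reachable are both in $I$ or both outside it.

Our algorithm learns from such equalities. It samples hypotheses consistent with what it knows, and considers the fraction $p(\sigma)$ of them that contain a state $\sigma$. If $p$ drops noticeably along a transition, that transition refutes many hypotheses. If $p$ is about right on initial and bad states and never drops noticeably, then states with intermediate votes are not $k$-reachable from either side. The equalities apply to these states, so a noticeable change of $p$ between two neighbors among them also refutes many hypotheses.

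The heart of the proof is the remaining case, in which $p$ varies slowly. We show that the values of $p$ must then leave a gap. No transition can cross the gap downwards, so the states above it form an inductive invariant.

## 3 Preliminaries

***Systems and invariants.*** States are elements of $\{0,1\}^n$, and we identify a formula with its set of models. A transition system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, with $\mathit{Init}$ and $\mathit{Bad}$ nonempty. An *inductive invariant* contains $\mathit{Init}$, is disjoint from $\mathit{Bad}$, and is closed under $\delta$. We write $R_k$ for the states reachable from $\mathit{Init}$ in at most $k$ steps, and $B_k$ for the states that reach $\mathit{Bad}$ in at most $k$ steps.

***Hoare queries and complexity.*** A *Hoare query* $\{\alpha\}\,\delta\,\{\beta\}$ asks whether every transition from $\alpha$ ends in $\beta$ [FISS20]. If the answer is no, $2n$ further queries find a violating transition by fixing its bits one at a time.

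Our algorithm receives $\mathit{Init}$ and $\mathit{Bad}$ explicitly and accesses $\delta$ only by Hoare queries. Each query and each SAT call counts as one step. Time bounds suppress a polynomial dependence on the lengths of $\mathit{Init}$ and $\mathit{Bad}$.

***Duality.*** A set $I$ is an inductive invariant of $(\mathit{Init},\delta,\mathit{Bad})$ exactly when $\neg I$ is one of $(\mathit{Bad},\delta^{-1},\mathit{Init})$. The query $\{\alpha\}\,\delta^{-1}\,\{\beta\}$ is equivalent to $\{\neg\beta\}\,\delta\,\{\neg\alpha\}$.

***Cubes, unate sets and bases.*** A *term*, or *cube*, is a consistent conjunction of literals. A set is *increasing* in a variable if it is closed under setting that variable to 1, and *decreasing* if it is closed under setting it to 0. It is *unate* if it is increasing or decreasing in each variable. The complement of a unate set is unate, and so is its intersection with a cube.

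States $a_1,\dots,a_t$ form a *monotone basis* for $I$ if $I$ has a CNF in which every clause is falsified by some $a_i$. This CNF may be exponentially long. For a DNF $D$, let $D^a$ be the result of deleting every literal that is true in $a$.

**Lemma 3.1** ([Bsh95]). *The set $D^a$ is unate and contains $D$. If $a_1,\dots,a_t$ is a monotone basis for $D$, then $D\equiv\bigwedge_i D^{a_i}$.*

*Proof.* Deleting literals enlarges terms, and the remaining literals are all false in $a$. This gives the first claim.

For the second, let $c$ be a clause that is implied by $D$ and falsified by $a_i$. Each term of $D$ shares a literal with $c$. That literal is false in $a_i$, so it is not deleted. Hence $D^{a_i}$ implies $c$. Apply this to each clause of the CNF. ∎

***Sampling.*** We use the following theorem of Bellare, Goldreich and Petrank, with their procedure repeated until it succeeds.

**Theorem 3.2** ([BGP00]). *Given a satisfiable Boolean circuit, an exactly uniform satisfying assignment can be generated in expected polynomial time with a SAT oracle.*

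We also use the Chernoff bound: a sum $X$ of independent indicators with $\mathbb E X\le\mu$ satisfies $\Pr[X\ge2\mu]\le e^{-\mu/3}$.

## 4 Mixed Fences and Holes

An *edge* is a pair of states at Hamming distance one.

**Definition 4.1 (Guarded Edge).** A *boundary edge* of $I$ is an edge $\{\sigma^+,\sigma^-\}$ with $\sigma^+\in I$ and $\sigma^-\notin I$. It is *backwards $k$-guarded* if $\sigma^-\in B_k$, and *forwards $k$-guarded* if $\sigma^+\in R_k$.

**Definition 4.2 (Mixed Fence, Holes).** An inductive invariant is *mixed $k$-fenced with $h$ holes* if all but at most $h$ of its boundary edges are backwards or forwards $k$-guarded. It is *backwards (forwards) $k$-fenced with $h$ holes* if all but at most $h$ are backwards (forwards) $k$-guarded. The exceptional edges are the *holes*. When holes are not mentioned, $h=0$.

With $h=0$, the one-sided notions are those of [FSSW21], and each implies the mixed one. The mixed notion is self-dual. It also lets us combine invariants that are fenced from opposite sides.

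**Lemma 4.3.** *For $i=1,2$, let $I_i$ be mixed $k$-fenced with $h_i$ holes in $(\mathit{Init},\delta,\mathit{Bad}_i)$. Then $I_1\wedge I_2$ is mixed $k$-fenced with $h_1+h_2$ holes in $(\mathit{Init},\delta,\mathit{Bad}_1\vee\mathit{Bad}_2)$.*

*Proof.* The conjunction is an inductive invariant. Each of its boundary edges is a boundary edge of some $I_i$, with the same inner endpoint. Enlarging the set of bad states preserves guards. ∎

## 5 Inference with Voting Frames

In this section we present the algorithm and bound its cost. We then isolate the only way in which it could fail under our assumptions. Sections 6 and 7 rule that out.

### 5.1 Hypotheses and Facts

Fix a mode and parameters $m,t\ge1$ and $k,h\ge0$, with $h=0$ in mode A and $t=1$ in mode C. A *hypothesis* $g$ specifies an $m$-term DNF $g^+$, a list $E_g$ of $h$ edges, and a set $g^-$ disjoint from $g^+$. The set $g^-$ depends on the mode.

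- **Mode A.** The hypothesis lists $t$ states $a_i$, and $g^-=\bigvee_i\neg (g^+)^{a_i}$.
- **Mode B.** The hypothesis lists $t$ further terms, and $g^-$ is the union of those that contradict every term of $g^+$.
- **Mode C.** We set $g^-=\neg g^+$.

All lists may contain repetitions. We encode hypotheses by strings of $\ell=2n(m+t+h)$ bits, so that every string decodes to a hypothesis, and we count and sample hypotheses as strings. Membership in $g^+$ and $g^-$ is decidable in polynomial time.

Suppose $I$ satisfies the assumptions of the mode, as listed in the table of §1. Then there is a *target* hypothesis $g_*$ with $g_*^+=I$, with $g_*^-=\neg I$, and with every hole in $E_{g_*}$. In mode A this follows from Lemma 3.1. In mode B we take the negations of the clauses of $I$ as the further terms.

A *fact* is one of the following conditions on $g$.

| Fact | Condition |
|---|---|
| $\mathsf{pos}(\sigma)$ | $\sigma\in g^+$ |
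| $\mathsf{neg}(\sigma)$ | $\sigma\notin g^+$ |
| $\mathsf{imp}(\sigma,\sigma')$ | $\sigma\in g^+$ implies $\sigma'\in g^+$ |
| $\mathsf{cover}(\sigma)$ | $\sigma\in g^+\cup g^-$ |
| $\mathsf{edge}(e)$ | $e$ is not a boundary edge of $g^+$, or $e\in E_g$ |

There are at most $5\cdot4^n$ facts. For a set $K$ of facts, $V(K)$ denotes the set of hypotheses that satisfy them all.

### 5.2 The Algorithm

The algorithm has a resolution $M$, chosen in §6 and §7. It is always a multiple of 3, with $M\ge\max(45,n)$ and $M>3(k+1)$. Put

$$\gamma=\frac{k+1}{M},\qquad s=12M(n+2).$$

A sample $g_1,\dots,g_s$ of hypotheses defines a *vote* and a sequence of *frames*:

$$p(\sigma)=\frac{|\{i:\sigma\in g_i^+\}|}{s},\qquad F_j=\{\sigma: p(\sigma)\ge 1-j/M\}\quad(1\le j\le M-1).$$

Thus $F_1\subseteq\dots\subseteq F_{M-1}$. Each frame is a threshold of $s$ DNFs, so it has an efficiently constructible formula of polynomial size. The sample also defines a *band*

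$$U=\begin{cases}F_{M-1-k}\setminus F_{k+1}=\{\sigma:\gamma\le p(\sigma)<1-\gamma\}&\text{in modes A and B,}\\ F_{M-1-k}=\{\sigma:\gamma\le p(\sigma)\}&\text{in mode C.}\end{cases}$$

A fact is *informative* if at least $s/M$ members of the sample violate it.

**Algorithm 1** (Vote-Inference)

```
 1  K ← ∅
 2  while V(K) ≠ ∅:
 3      draw g_1,…,g_s independently and uniformly from V(K)
 4      if some σ ∈ Init \ F_1:                     add pos(σ) to K
 5      else if some σ ∈ Bad ∩ F_{M−1}:             add neg(σ) to K
 6      else if some (σ,σ′) violates
            {F_j} δ {F_{j+1}}, 1 ≤ j ≤ M−2:         add imp(σ,σ′) to K
 7      else if F_j ≡ F_{j+1} for some j ≤ M−2:     return F_j
 8      else if some cover(σ) is informative:       add it to K
 9      else if some edge(e), e ⊆ U, is informative:  add it to K
10      else fail
11  fail
```

Only line 6 accesses $\delta$. Line 3 uses Theorem 3.2, and the other tests are SAT calls on circuits of polynomial size. The next lemma makes no assumption on the system.

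**Lemma 5.1.** *Algorithm 1 returns only inductive invariants. In expectation, it halts after $O(M\ell)$ rounds, $O(M^2\ell)$ Hoare queries, and $\mathrm{poly}(M,\ell)$ steps.*

*Proof.* A frame returned in line 7 satisfies $\mathit{Init}\subseteq F_1\subseteq F_j\subseteq F_{M-1}\subseteq\neg\mathit{Bad}$. Its successors lie in $F_{j+1}=F_j$. So it is an inductive invariant.

Every added fact is informative. In line 4 we have $p(\sigma)<1-1/M$, in line 5 we have $p(\sigma)\ge1/M$, and in line 6 we have $p(\sigma)-p(\sigma')>1/M$. Lines 8 and 9 require it explicitly.

Call a sample *good* if every informative fact is violated by at least a $1/(2M)$ fraction of $V(K)$. By the Chernoff bound with $\mu=s/(2M)$, a fact violated by a smaller fraction is informative with probability at most $e^{-2n-4}$. Since $5\cdot4^ne^{-2n-4}<1/2$, each sample is good with probability at least $1/2$, whatever the history.

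A round with a good sample either ends the run or multiplies $|V(K)|$ by at most $1-1/(2M)$. As $2^\ell(1-1/(2M))^{2M\ell}<1$, there are at most $2M\ell$ such rounds. The number of rounds is therefore dominated by a sum of $2M\ell$ independent geometric variables of mean 2. Its mean is $O(M\ell)$, and each of its fixed moments is polynomial in $M\ell$.

Finally, round $i$ makes at most $M+2n$ Hoare queries and takes expected time $\mathrm{poly}(i,M,\ell)$. ∎

### 5.3 The Target Survives

Line 9 records facts about the unknown invariant without performing BMC. The frames justify this.

**Lemma 5.2.** *Under the assumptions of the mode, $g_*\in V(K)$ throughout the run. In particular, line 11 is never reached.*

*Proof.* The facts of lines 4–6 hold because $I$ is an inductive invariant. Those of line 8 hold because $g_*^-=\neg I$.

When line 9 is reached, lines 4–6 have found no violation. By induction on the number of steps, $R_k\subseteq F_{k+1}$. Likewise, an execution of at most $k$ steps from $F_{M-1-k}$ stays in $F_{M-1}$, so $F_{M-1-k}\cap B_k=\emptyset$.

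Hence $U$ avoids $B_k$ in every mode, and it also avoids $R_k$ in modes A and B. A boundary edge of $I$ that lies inside $U$ must therefore be a hole, and so it belongs to $E_{g_*}$. ∎

### 5.4 Stuck Samples

Call a sample *stuck* if its round reaches line 10. Define the *layers*

$$Y_i=\{\sigma: i/M\le p(\sigma)<(i+1)/M\}.$$

Put $w=mt$. In mode C this equals $m$.

**Lemma 5.3.** *For every stuck sample there are a random set $S$ of states and nonnegative edge weights $\eta$ with the following properties.*

1. *$Y_i\ne\emptyset$ for $M/3\le i<2M/3$.*
2. *$S$ is always a union of at most $w$ unate sets. In modes B and C these sets are cubes.*
3. *If $\sigma\notin U$, then $\Pr[\sigma\in S]\le\gamma$.*
4. *If $1/3\le p(\sigma)\le2/3$, then $\sigma\in U$ and $\Pr[\sigma\in S]\ge1/5$.*
5. *$\sum_e\eta(e)\le h$, and $|p(\sigma)-p(\tau)|\le1/M+\eta(e)$ for every edge $e=\{\sigma,\tau\}\subseteq U$.*

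*Proof.* We have $Y_i=F_{M-i}\setminus F_{M-i-1}$, and line 7 did not return. This gives (1).

Let $\eta(e)$ be the fraction of the sample with $e\in E_g$. These weights sum to at most $h$. A hypothesis whose set $g^+$ separates the endpoints of $e$ either lists $e$ or violates $\mathsf{edge}(e)$. Since line 9 found no informative fact, (5) follows.

The first claim of (4) holds because $\gamma<1/3$.

In mode C, let $S=g_i^+$ for a uniform index $i$. Then $\Pr[\sigma\in S]=p(\sigma)$, and (2)–(4) are immediate.

In modes A and B, choose *independent* uniform indices $i,i'$ and let

$$S=g_i^+\cap g_{i'}^-.$$

The first set is a union of $m$ cubes. The second is a union of at most $t$ unate sets, which are cubes in mode B. This gives (2).

Let $q(\sigma)$ be the fraction of the sample with $\sigma\in g^-$, so that $\Pr[\sigma\in S]=p(\sigma)q(\sigma)$. Disjointness of $g^+$ and $g^-$, together with line 8, gives

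$$1-p(\sigma)-1/M\le q(\sigma)\le1-p(\sigma).$$

Outside $U$, one of $p$ and $q$ is at most $\gamma$, which gives (3). If $p\in[1/3,2/3]$, then $pq\ge p(1-p)-1/M\ge2/9-1/45=1/5$, which gives (4). ∎

Using two independent hypotheses is what accommodates the mixed fence. A state that often lies in $S$ is often accepted by one hypothesis and often rejected by another. It is thus kept out of both $R_k$ and $B_k$.

## 6 Efficient Inference with a Mixed Fence

We now show that a stuck sample cannot occur in mode A. The main step is to connect states by short paths inside the band. Each unate piece of $S$ is connected, but its orientation varies with $S$, whereas Lemma 5.3(3) applies only to a path that is fixed in advance. For minimal states of the band, such a path exists.

A *lower neighbor* of a state is obtained by changing one 1 to 0. We order states bitwise.

**Lemma 6.1.** *Consider a stuck sample, and suppose $\gamma\le1/(150(w+n))$. Let $u_1,\dots,u_{12w}$ be states, not necessarily distinct, with $p(u_a)\in[1/3,2/3]$ and with no lower neighbor in $U$. Then for some $a\ne b$, a path of at most $n$ edges inside $U$ joins $u_a$ to $u_b$.*

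*Proof.* Fix a cover of each outcome of $S$ by at most $w$ unate pieces. Call an index $a$ *exposed* if $u_a\in S$ and no lower neighbor of $u_a$ is in $S$. By Lemma 5.3(3,4), this has probability at least $1/5-n\gamma\ge1/6$. So the number $X$ of exposed indices has $\mathbb EX\ge2w$.

Say that $a\ne b$ *collide* if both are exposed and a single piece contains both $u_a$ and $u_b$. Assign each exposed index to one piece that contains its state. A piece that receives $c$ indices yields $\binom c2\ge c-1$ collisions, so at least $X-w$ pairs collide. The expected number of colliding pairs is thus at least $w$. There are fewer than $72w^2$ pairs, so some fixed pair $a,b$ collides with probability greater than $1/(72w)>\gamma$.

Fix a path that goes up from $u_a$ to $u_a\vee u_b$ and then down to $u_b$. Its length is the Hamming distance between $u_a$ and $u_b$, which is at most $n$.

Suppose $a,b$ collide in the piece $W$. If $u_a$ has a 1 in some coordinate, then clearing that coordinate leaves $S$, and hence leaves $W$. So $W$ is not decreasing in that coordinate, and being unate, it is increasing there. The same holds for the 1s of $u_b$. Every state on the path arises from $u_a$ or $u_b$ by raising such coordinates, so the whole path lies in $W$.

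Each state of the fixed path therefore belongs to $S$ with probability greater than $\gamma$. By Lemma 5.3(3), it belongs to $U$. ∎

**Theorem 6.2 (Main Theorem).** *Suppose a transition system over $n$ variables has a mixed $k$-fenced inductive invariant with an $m$-term DNF and a monotone basis of size $t$. Run Algorithm 1 in mode A with*

$$M=150\big(mtn+(k+1)(mt+n)\big).$$

*The algorithm, which is not given the basis, returns an inductive invariant with probability 1. In expectation it uses $O(M^2n(m+t))$ Hoare queries and $\mathrm{poly}(n,m,t,k)$ time with a SAT oracle.*

*Proof.* By Lemmas 5.1 and 5.2, it suffices to show that no sample is stuck. Suppose one is. Since $h=0$, Lemma 5.3(5) says that $p$ changes by at most $1/M$ along each edge inside $U$.

We have $M/3\ge50nw\ge48nw+n+1$. By Lemma 5.3(1), we can therefore choose

$$z_a\in Y_{M/3+4na}\qquad(1\le a\le12w).$$

These states lie in $U$, and for $a\ne b$,

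$$|p(z_a)-p(z_b)|>\frac{4n-1}{M}\ge\frac{3n}{M}.\tag{1}$$

From each $z_a$, move repeatedly to a lower neighbor in $U$ until none exists. Call the final state $u_a$. The walk has at most $n$ steps, so $|p(u_a)-p(z_a)|\le n/M$. By the choice of layers, $p(u_a)\in[1/3,2/3]$.

The choice of $M$ gives $\gamma\le1/(150(w+n))$. By Lemma 6.1, some $u_a$ and $u_b$ with $a\ne b$ are joined by at most $n$ edges inside $U$. Then $z_a$ and $z_b$ are joined by at most $3n$ edges inside $U$. Hence $|p(z_a)-p(z_b)|\le3n/M$, contradicting (1). ∎

**Corollary 6.3.** *An inductive invariant can be found in expected time $\mathrm{poly}(n,m,k)$, using Hoare queries and a SAT oracle, if some mixed $k$-fenced invariant or its negation has one of the following forms:*

1. *a monotone or unate $m$-term DNF;*
2. *an $m$-term DNF in which only $O(1)$ terms contain negative literals;*
3. *a function with both an $m$-term DNF and an $m$-clause CNF, such as a decision tree with $m$ leaves.*

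*Proof.* The first class has bases of size 1. In the second class, if $r$ terms contain negative literals, distributing gives a CNF with at most $r$ negative literals per clause. So the states with at most $r$ ones form a basis [Bsh95]. In the third class, take one falsifying state for each clause. Negations are handled by duality. ∎

## 7 Efficient Inference with Holes

With holes, one path no longer gives a contradiction, since the hypotheses may list its edges as exceptions. We use many paths instead, and arrange that no edge lies on too many of them.

**Lemma 7.1.** *Let $z_1,\dots,z_L$ be distinct states. There is a set $Z$ of at least $L/2$ indices, and a shortest path between $z_a$ and $z_b$ for each unordered pair in $Z$, such that every edge lies on at most $4\sqrt n\,L^{3/2}$ of these paths.*

*Proof.* Let $\lambda=2\sqrt{nL}$. For $0\le i\le n$, the *$i$-prefix* of a state consists of its first $i$ bits, and its *$i$-suffix* consists of the remaining bits. Call an $i$-prefix or $i$-suffix *heavy* if more than $\lambda$ of the $L$ states have it, and *light* otherwise. For each $i$ there are at most $L/\lambda$ heavy strings of each kind.

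Discard an index $a$ if, for some $i$, both the $i$-prefix and the $i$-suffix of $z_a$ are heavy. These two strings determine $z_a$, so at most $(n+1)(L/\lambda)^2\le L/2$ indices are discarded. Let $Z$ consist of the others.

For $a\in Z$, let $\iota(a)$ be the least $i$ for which the $i$-prefix of $z_a$ is light. It exists because $n$-prefixes are light. The $i$-prefix of $z_a$ is light for all $i\ge\iota(a)$, and its $i$-suffix is light for all $i<\iota(a)$.

Order each pair so that $\iota(a)\le\iota(b)$. Let $x^i$ consist of the $i$-prefix of $z_a$ followed by the $i$-suffix of $z_b$. After repetitions are removed, $x^0,\dots,x^n$ is a shortest path from $z_b$ to $z_a$. For every $i$, the state $x^i$ has a light $i$-prefix or a light $i$-suffix, because $i\ge\iota(a)$ or $i<\iota(b)$.

A path can use an edge $e$ in direction $i$ only if $x^i$ is an endpoint $v$ of $e$. Given $v$, this fixes the $i$-prefix of $z_a$ and the $i$-suffix of $z_b$. One of them is light, which leaves at most $\lambda L$ pairs. Summing over the two endpoints gives $2\lambda L=4\sqrt n\,L^{3/2}$. ∎

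**Theorem 7.2.** *Suppose a transition system over $n$ variables has an inductive invariant that satisfies one of the following.*

- *(B) It is mixed $k$-fenced with $h$ holes, and has an $m$-term DNF and a $t$-clause CNF.*
- *(C) It is backwards $k$-fenced with $h$ holes, and has an $m$-term DNF. In this case put $t=1$.*

*Let $w=mt$, and run Algorithm 1 in the corresponding mode with*

$$M=3\cdot10^{15}\big(w^4(h+1)^2n+(k+1)w\big).$$

*It returns an inductive invariant with probability 1. In expectation it uses $O(M^2n(m+t+h))$ Hoare queries and $\mathrm{poly}(n,m,t,k,h)$ time with a SAT oracle.*

*Proof.* Again it suffices to exclude a stuck sample, so suppose there is one. Put $L=M/3$ and $\Delta=L/(1200w)$. The choice of $M$ gives $\gamma\le1/(400w)$ and $\Delta\ge2(n+1)$.

Choose $z_a\in Y_{L+a-1}$ for $1\le a\le L$. These states are distinct, and their votes lie in $[1/3,2/3]$. Take $Z$ and the paths from Lemma 7.1.

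*Many pairs often share a cube.* Fix a cover of each outcome of $S$ by at most $w$ cubes. Let $\pi(a,b)$ be the probability that one of these cubes contains both $z_a$ and $z_b$. Let $X$ count the indices $a\in Z$ with $z_a\in S$. By Lemma 5.3(4), $\mathbb EX\ge L/10$.

Assign each of these $X$ indices to one cube that contains its state. By Cauchy–Schwarz, at least $X^2/w$ ordered pairs share a cube, counting pairs with $a=b$. Hence

$$\sum_{a,b\in Z}\pi(a,b)\ge\frac{\mathbb E[X^2]}{w}\ge\frac{L^2}{100w}.$$

Pairs with $\pi(a,b)\le\gamma$ contribute at most $L^2/(400w)$ to this sum. Pairs with $|a-b|\le\Delta$ contribute at most $3\Delta L=L^2/(400w)$. The remaining ordered pairs contribute at least $L^2/(200w)$, and each contributes at most 1. So at least $L^2/(400w)$ unordered pairs satisfy both

$$\pi(a,b)>\gamma\qquad\text{and}\qquad|a-b|>\Delta.$$

*Each such pair has a path of large weight.* A shortest path lies in every cube that contains its endpoints. So each of its states belongs to $S$ with probability greater than $\gamma$, and the path lies in $U$ by Lemma 5.3(3).

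The votes at its endpoints differ by more than $(\Delta-1)/M$, and it has at most $n$ edges. By Lemma 5.3(5), its total $\eta$-weight is at least

$$\frac{\Delta-1-n}{M}\ge\frac{\Delta}{2M}=\frac1{7200w}.$$

*The holes cannot supply this weight.* Sum over these paths, using Lemma 7.1 and $\sum_e\eta(e)\le h$:

$$\frac{L^2}{400w}\cdot\frac1{7200w}\le4\sqrt n\,L^{3/2}h.$$

Thus $\sqrt L\le1.152\cdot10^7\,w^2h\sqrt n$. This contradicts $L\ge10^{15}w^4(h+1)^2n$. ∎

Duality gives the forwards counterpart of case (C).

**Corollary 7.3.** *If some inductive invariant has an $m$-clause CNF and is forwards $k$-fenced with $h$ holes, then an invariant can be found in expected time $\mathrm{poly}(n,m,k,h)$, using Hoare queries and a SAT oracle.*

**Remark 7.4 (Unknown parameters).** The parameters need not be supplied. Run the algorithm with the mode's free parameters all set to $b$, for $b=1,2,4,\dots$. By Lemma 5.1, each run is sound and halts in expected time $\mathrm{poly}(n,b)$. The assumptions persist when the parameters grow, so the first $b$ that bounds all the true parameters succeeds.

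**Remark 7.5 (Deterministic query complexity).** The Hoare-query model of [FISS20] counts only queries. In that model our bounds hold deterministically. Good samples exist, and goodness depends only on $V(K)$, so line 3 can find one by exhaustive search without querying $\delta$.

## 8 Limits of Inference with Weak Fences

We now show that the assumptions of Theorem 6.2 cannot simply be dropped, even if unrolling is allowed.

A *query of depth $d$* specifies an arbitrary set of tuples, each consisting of at most $d$ pairs of states. The oracle returns the first tuple, in a fixed order, whose pairs are all transitions of $\delta$, or reports that there is none. A Hoare query has depth 1, and a $k$-BMC check has depth $k$. The algorithm knows $\mathit{Init}$ and $\mathit{Bad}$ and has unlimited computational power.

**Theorem 8.1.** *For every $r\ge3$ and each of the following three conditions, there is a family of systems, each with an inductive invariant satisfying the condition, on which finding an invariant with probability at least $1/2$ requires $\Omega(2^r/d)$ queries of depth $d$.*

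1. *$n=2r$, and the invariant is mixed $0$-fenced and has a DNF with $O(r)$ terms.*
2. *$n=2r$, and the invariant is mixed $0$-fenced and has a monotone formula of size $O(r)$, hence a monotone basis of size 1.*
3. *$n=r$, and the invariant has a decision tree with at most $r+1$ leaves. It is backwards $2^r$-fenced, and also backwards $0$-fenced with $r2^{r-1}$ holes.*

*Proof.* Encode each $y\in\{0,\dots,2^r-1\}$ by a distinct state $[y]$, called a codeword. Among the codewords, only $[0]$ is initial and only $[2^r-1]$ is bad. Let $\delta_*$ consist of the links $[y]\to[y+1]$. For $0\le j<2^r-1$, let $\delta_j$ be $\delta_*$ without the link that leaves $[j]$. An inductive invariant for $\delta_j$ contains $[y]$ exactly when $y\le j$. So no output is correct for two values of $j$.

Fix the coins of an algorithm that makes at most $Q$ queries, and answer its queries according to $\delta_*$. The answers mention at most $Qd$ links. If the link missing from $\delta_j$ is not among them, then $\delta_j$ gives the same answers, because $\delta_j\subseteq\delta_*$. The algorithm therefore succeeds for at most $Qd+1$ values of $j$. Averaging over the coins gives $Qd+1\ge(2^r-1)/2$.

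It remains to choose the encodings. Comparing bits from the most significant one shows that "$u\le j$" has a decision tree with at most $r+1$ leaves. It also has a formula of size $O(r)$ that uses only $\wedge$, $\vee$ and the literals $\neg u_i$.

For (3), take $[y]=y$ and the invariant $y\le j$. Every state outside it reaches $\mathit{Bad}$ within $2^r$ steps, and the hypercube has only $r2^{r-1}$ edges.

For (1) and (2), states are pairs $(u,v)$ of $r$-bit strings, and $[y]=(y,\bar y)$, where $\bar y$ is the bitwise complement. We make every non-codeword either initial or bad. No two codewords are neighbors, so every edge has an endpoint that is initial or bad. Hence every inductive invariant is mixed $0$-fenced.

For (1), make all non-codewords initial. An invariant is

$$(u\le j)\ \vee\ \bigvee_i\big((u_i\wedge v_i)\vee(\neg u_i\wedge\neg v_i)\big).$$

For (2), make a non-codeword initial if $u_i=v_i=1$ for some $i$, and bad otherwise. Let $\theta_j(v)$ be the formula for $u\le j$ with each $\neg u_i$ replaced by $v_i$. A monotone invariant is

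$$\bigvee_i(u_i\wedge v_i)\ \vee\ \Big(\theta_j(v)\wedge\bigwedge_i(u_i\vee v_i)\Big).\qquad∎$$

By Markov's inequality, the same bounds apply to the expected number of queries of a zero-error algorithm.

Part (1) shows that Theorem 6.2 fails without the bound on the basis. Part (2) shows that it fails if DNF size is replaced by formula size. In part (3), the parameters $n,m,t$ are logarithmic in $k$ or in $h$, yet $\Omega(k)$ and $\Omega(h/\log h)$ Hoare queries are needed, respectively.

## 9 Related Work

***Fenced invariants.*** The fence condition and its connection to Bshouty's monotone theory [Bsh95] are due to [FSSW21]. That paper also uses a *two-sided* fence, in which every boundary edge is guarded at both ends. The two-sided condition is stronger than either one-sided condition, whereas the mixed condition is weaker than both. The closest later result is [FS22], which replaces the two-sided fence by a one-sided one for invariants with a short DNF and a short CNF.

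***Hoare queries and frames.*** The Hoare-query model comes from [FISS20]. That work proves exponential lower bounds for general systems, and a polynomial upper bound for maximal systems with monotone invariants. Theorem 8.1 is an adversary argument in the same spirit, combined with the standard dual-rail encoding.

Nested frames, and termination when two of them coincide, come from IC3/PDR [Bra11, EMB11]. The number of frames of an idealized PDR is bounded in [FSSW22] through properties of the transition relation. Our frames are built differently, and our bounds make no claim about PDR itself. Forwards and backwards reasoning are combined in [FMPS26] to simplify the invariants needed in a safety proof.

***Learning by voting.*** Voting among consistent hypotheses is the idea of the halving algorithm [Lit88]. Its implementation by sampling with an NP oracle is due to Bshouty, Cleve, Gavaldà, Kannan and Tamon [BCGKT96], and Lemma 5.1 follows their approach. Implication examples come from ICE learning [GLMN14].

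A counterexample to the inductiveness of a single majority vote need not refute many hypotheses, because its two states may receive almost equal votes. The gap arguments of §6 and §7 overcome this obstacle. They use two classical tools: walking to a minimal example [Ang88, Bsh95], and bounding the congestion of bit-fixing or canonical paths [VB81, JS89].

## 10 Conclusion

For invariants with a short DNF and a small monotone basis, efficient inference needs neither a one-sided fence nor unrolling. It suffices that each boundary edge be guarded at one of its ends. Polynomially many holes can be tolerated for short DNF invariants that also have a short CNF, or whose fence is a backwards one.

Two questions remain open. We have not shown that a mixed fence with holes suffices for the full class of Theorem 6.2, because the routing argument of §7 needs cubes. We also do not know whether the polynomial running times can be achieved without randomness.
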